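# Deterministic Learning from Polynomial Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmosino, Impagliazzo, Kabanets and Kolokolova turned the Razborov–Smolensky lower bound into a randomized learning algorithm for $\mathsf{AC}^0[p]$, and asked whether it can be derandomized. We give an unconditional partial answer for $p=2$. Consider polynomial-size circuits in which every path meets at most two AND/OR gates and any number of parity gates. We learn them deterministically in time $2^{o(n)}$, over the uniform distribution, from non-adaptive membership queries. For one AND/OR layer the time is $2^{n^{1-\Omega(1)}}$, and for a constant number $\Delta\ge3$ of layers it is $2^{\,n-n/\tilde O(\log^{\Delta-5/2}n)}$.

The main tool is a generator that is affine over $\mathbb F_2$ in its control bits, and yet loses a constant fraction of its entropy when their bias changes by $o(1)$. It computes modulo 3, and we show that no generator that is $\mathbb F_2$-linear in its seed can behave this way. Deterministic learning in quasipolynomial time remains open.

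## 1 Introduction

Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16] showed that natural lower bounds [RR97] yield learning algorithms. From the lower bounds of Razborov [Raz87] and Smolensky [Smo87], they obtained a quasipolynomial-time learner for $\mathsf{AC}^0[p]$ over the uniform distribution, with membership queries. Their learner is randomized, and they asked whether it has to be.

A deterministic learner must produce a hitting set: the queries it makes to the zero function have to meet every dense function in the class. It must also do more, since it has to compute the target at most other points from the values on that set. Pseudorandom generators for $\mathsf{AC}^0[2]$ with polylogarithmic seed are now known [CHH+26], but they do not evidently provide this second ability. The hypothesis of [CIKK16] computes ranks of large matrices, and these generators are not known to fool such a computation.

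We extrapolate the target from a fixed set of points, using only its low-degree approximations.

**Theorem 1.1** (Deterministic learning from low degree: informal version). *Fix $\epsilon>0$. Consider the $n$-variate Boolean functions that, for every $\eta\le1/n$, have $\eta$-error probabilistic polynomials over $\mathbb F_2$ of degree at most $(\log n)^{3/2-\epsilon}\ln(1/\eta)$. They are deterministically learnable over the uniform distribution, with membership queries, in time $2^{o(n)}$.*

Consider circuits of NOT gates and unbounded fan-in AND, OR and parity gates. The *AND/OR-depth* of such a circuit is the largest number of AND and OR gates on a path.

**Theorem 1.2** (Deterministic learning for $\mathsf{AC}^0[2]$). *Fix $c,\Delta\ge1$. Suppose that $f$ has a circuit of size $n^c$ and AND/OR-depth $\Delta$. A deterministic algorithm, making non-adaptive membership queries, finds a circuit that agrees with $f$ on all but a $2^{-n^{1/100}}$ fraction of inputs, in the following time.*

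| AND/OR-depth | Time |
|---|---|
| $\Delta=1$ | $2^{n^{1-\Omega(1)}}$ |
| $\Delta=2$ | $2^{\,n/2^{\Omega((\log n/\log\log n)^{1/3})}}$ |
| $\Delta\ge3$ | $2^{\,n-\Omega\left(n/(\log^{\Delta-5/2}n\,\sqrt{\log\log n})\right)}$ |

The second row covers depth-five circuits $\oplus\wedge\oplus\wedge\oplus$, that is, the functions computed by $\Sigma\Pi\Sigma\Pi\Sigma$ circuits over $\mathbb F_2$. We know of no earlier deterministic $2^{o(n)}$-time learner for this class.

These results fall short of a full answer to the question of [CIKK16]. The running times are far from quasipolynomial, the hypothesis may be as large as the running time, and we treat only the modulus 2.

### 1.1 Learning by extrapolation

Suppose that we can write an input as $x=X(y;r)$, where $r$ is a seed and $y$ is a short string of *control bits*. We want three properties:

1. For each fixed seed, $X$ is an affine function of $y$ over $\mathbb F_2$.
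2. If $y$ is uniform, then $X$ is nearly uniform.
3. If the bits of $y$ are slightly biased, then $X$ almost always lies in a small set $W$.

The learner queries $f$ on $W$. To evaluate $f(x)$, the hypothesis writes $x=X(y;r)$ and considers the function $y'\mapsto f(X(y';r))$. This function is close to a low-degree polynomial, by the first property. It is known on almost all biased strings, by the third. It remains to extrapolate it to the unbiased string $y$.

Two quantities govern the result: how far the bias can be moved by extrapolation, and how much entropy $X$ loses over that distance.

### 1.2 Our techniques

**Extrapolation.** Suppose that $f$ has $\eta$-error polynomials of degree $L\ln(1/\eta)$. This error rate is far beyond the unique decoding radius of the Reed–Muller code, so we cannot expect to recover the polynomial. We recover most of its values instead.

From its noisy values on a Hamming ball, we form a matrix that is a diagonal matrix plus a matrix of low rank. The diagonal holds the wanted values, and Gaussian elimination finds most of them. One such step moves the bias by $\Theta(1/L)$ and changes the error from $\eta$ to $\eta^{1/4}$. Starting from error $2^{-n^{\Omega(1)}}$, we can afford $\Theta(\log n)$ steps.

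**The generator.** The obvious choice is a bitwise AND of seed bits with control bits. It loses a $2\delta$ fraction of its entropy when the bias moves by $\delta$. For AND/OR-depth two we have $L=\Theta(\log n)$, so this choice leaves $2^{\Omega(n)}$ queries. No $\mathbb F_2$-linear generator loses entropy faster (Section 6).

Our generator loses an $\Omega(g\delta)$ fraction for $\delta\le1/(2g)$, where $g$ can be as large as $\Theta(\sqrt{\log n/\log\log n})$. It rests on two observations.

- Every linear action of $\mathbb F_2^m$ on a vector space over $\mathbb F_3$ is diagonal in some basis. In that basis, each coordinate depends on just one parity of the control bits.
- Two such actions, both by reflections, compose to the translation of $\mathbb Z_q^m$ by $y$. This translation can detect a small change in the Hamming weight of $y$.

A random mask lets us output the results of the two actions separately, each in its own basis.

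### 1.3 Related work

Sitharam [Sit95] studied deterministic learning of $\mathsf{AC}^0$. Oliveira and Santhanam [OS18] studied pseudodeterministic learning, including for $\mathsf{AC}^0[p]$. The agnostic version of the $\mathsf{AC}^0[p]$ learner [CIKK17] is randomized. Kopparty and Srinivasan [KS18] compress $\mathsf{AC}^0[2]$ functions deterministically, given the whole truth table.

Several ideas below have earlier sources.

- The dimension counts in Sections 3 and 6 follow the Hilbert function method [Smo93, NW15]. The closest relative of Section 3 is Srinivasan's robust version of Hegedűs's lemma [Sri23], which compares the behavior of a polynomial on two slices of the cube.
- Multiplying a noisy word by auxiliary polynomials is the Welch–Berlekamp idea [WB86]. It was applied to Reed–Muller codes in [SSV17].
- Predicting one block of variables at a time also appears in Gheorghiu's randomized learner [Ghe26].
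- Computing with noncommuting group elements is familiar from [Bar89]. Masking an intermediate value comes from randomizing polynomials [IK00]. Applebaum and Arkis [AA18] obtain constant-rate secret sharing by using very long secrets, much as we use a very long seed.
- Fefferman, Shaltiel, Umans and Viola [FSUV13] built generators for $\mathsf{AC}^0[p]$ with seed length $n-n/\mathrm{polylog}\,n$ by a different resampling argument.

Our proofs do not use a pseudorandom generator for $\mathsf{AC}^0[2]$.

**The remainder of the paper.** Section 2 collects definitions. Sections 3 and 4 give the extrapolation procedure and the generator, and Section 5 combines them into a learner. Section 6 proves the limitation of linear generators. Section 7 lists open questions. The appendix recalls the polynomial approximation of circuits.

## 2 Definitions and tools

### 2.1 Polynomials

Polynomials are over $\mathbb F_2$ and are identified with the functions they compute. We write $\mathrm{Pol}_k$ for those of degree at most $k$, and $|z|$ for Hamming weight. The logarithm $\log$ is to base 2. Let
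$$B_k=\{z\in\{0,1\}^\ell:|z|\le k\}.$$

**Fact 2.1.** *Every function $G:B_k\to\mathbb F_2$ has a unique extension $\mathrm{Ext}(G)\in\mathrm{Pol}_k$. The map $\mathrm{Ext}$ is linear.*

Indeed, the matrix of values on $B_k$ of the monomials of degree at most $k$ is unitriangular.

**Definition 2.2.** A function $f$ has *$\eta$-error probabilistic degree* at most $d$ if there is a random $P\in\mathrm{Pol}_d$ with $\Pr[P(x)\ne f(x)]\le\eta$ for every $x$. The class $\mathsf{PD}_n[L]$ consists of the $n$-variate functions whose $\eta$-error probabilistic degree is at most $L\ln(1/\eta)$ for every $\eta\le1/n$.

Substituting affine functions for the variables does not increase probabilistic degree. The following lemma is proved in Appendix A.

**Lemma 2.3** ([Raz87, KS18]). *A function with a circuit of size $n^c$ and AND/OR-depth $\Delta\ge1$ belongs to $\mathsf{PD}_n[L]$ for some $L=O_{c,\Delta}(\log^{\Delta-1}n)$.*

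### 2.2 Learning tasks

**Definition 2.4.** A *deterministic non-adaptive learner* for a class of $n$-variate functions computes a set $W\subseteq\{0,1\}^n$, receives the values of the target $f$ on $W$, and prints a Boolean circuit $C$. It has error $\epsilon$ if, for every $f$ in the class, $C$ differs from $f$ on at most an $\epsilon$ fraction of all inputs.

The circuit $C$ need not belong to the class.

### 2.3 Probabilistic tools

We use Hoeffding's inequality: a sum of $K$ independent variables, each confined to an interval of length $a$, exceeds its mean by $\xi K$ with probability at most $e^{-2\xi^2K/a^2}$. The same bound holds below the mean.

When $(1/2-\gamma)\ell$ is an integer, the entropy estimate for binomial coefficients gives
$$\binom{\ell}{(1/2-\gamma)\ell}\ \ge\ \frac{2^\ell e^{-4\gamma^2\ell}}{\ell+1}.\tag{1}$$

By Cauchy–Schwarz, a distribution on $\{0,1\}^b$ with collision probability $(1+\chi)2^{-b}$ is within statistical distance $\sqrt\chi/2$ of uniform.

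We remove randomness from predictions by voting.

**Fact 2.5.** *Let $X$ and $V\in\{0,1,\bot\}$ be jointly distributed. Let $C(x)$ be a bit $v$ that maximizes $\Pr[X=x,\,V=v]$. Then for every Boolean function $F$,*
$$\Pr[C(X)\ne F(X)]\le2\Pr[V\ne F(X)].$$

*Proof.* If $C(x)\ne F(x)$, then $\Pr[V\ne F(x)\mid X=x]\ge1/2$. □

## 3 Extrapolating noisy polynomials

### 3.1 From a ball to a slice

**Lemma 3.1** (Diagonal plus low rank). *There is a deterministic polynomial-time algorithm that maps a square matrix $Q$ over $\mathbb F_2$ to a vector, with the following guarantee. Whenever $Q=\Lambda+Z$ with $\Lambda$ diagonal, the vector differs from the diagonal of $\Lambda$ in at most $2\,\mathrm{rank}\,Z$ positions.*

*Proof.* For each index $j$, look for a vector $v$ such that

- $v_j=1$ and $v_i=0$ for all $i<j$, and
- $(Qv)_i=0$ for all $i<j$.

If there is one, output $(Qv)_j$ in position $j$. Otherwise output 0.

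Call $j$ *good* if column $j$ of $Z$ is in the span of the later columns, and row $j$ of $Z$ is in the span of the earlier rows. Each of these conditions fails for exactly $\mathrm{rank}\,Z$ indices.

For $v$ as in the first item, $(Qv)_i=(Zv)_i$ for all $i<j$. So for good $j$, the column condition shows that a suitable $v$ exists. The row condition shows that every suitable $v$ has $(Zv)_j=0$. Hence $(Qv)_j=\Lambda_{jj}$. □

**Lemma 3.2.** *Let $k=r+d\le\ell$ and $U=\{u\in\{0,1\}^\ell:|u|=\ell-r\}$. Given $G:B_k\to\mathbb F_2$, one can compute in deterministic time $2^{O(\ell)}$ a function $G':U\to\mathbb F_2$ such that, for every $P\in\mathrm{Pol}_d$,*
$$|\{u\in U:G'(u)\ne P(u)\}|\ \le\ 2\,|\{z\in B_k:G(z)\ne P(z)\}|.$$

*Proof.* For $u\in U$, let $A_u(z)=\prod_{i:u_i=0}(1+z_i)$. This polynomial has degree $r$, and on $U$ it is the indicator of $u$. Form the $U\times U$ matrix
$$Q_{u',u}=\mathrm{Ext}(GA_u)(u'),$$
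and let $G'$ be the output of Lemma 3.1 on $Q$.

Fix $P\in\mathrm{Pol}_d$, and let $\mathcal E\subseteq B_k$ be the set where $G\ne P$. Since $PA_u\in\mathrm{Pol}_k$, Fact 2.1 gives
$$Q_{u',u}=P(u')A_u(u')+\sum_{z\in\mathcal E}\mathrm{Ext}(\mathbf 1_z)(u')\,A_u(z),$$
where $\mathbf 1_z$ is the indicator of $z$. The first term is the diagonal matrix of the values of $P$ on $U$. The second has rank at most $|\mathcal E|$. □

### 3.2 From biased to unbiased strings

Let $Y=(\{0,1\}^w)^t$, and write $y=(y^1,\dots,y^t)$ for its elements. For $\beta\in(0,1/2]^t$, let $\mu_\beta$ be the product distribution in which each bit of block $y^i$ equals 1 with probability $\beta_i$. A *table* is a function $Y\to\{0,1\}$, given by the list of its values.

We say that $F:Y\to\{0,1\}$ has *blockwise* $\eta$-error degree at most $d$ if every function obtained by fixing all blocks but one has $\eta$-error probabilistic degree at most $d$.

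In this subsection, $L$ is a positive integer and $\gamma=1/(16L)$. Call a positive integer $\lambda$ *admissible* if
$$14(256L^2\lambda+1)\le e^{2\lambda}.$$
Every integer larger than an admissible one is admissible.

**Lemma 3.3** (One step). *Let $\lambda$ be admissible, and put $\ell=256L^2\lambda$. Let $F$ have blockwise $e^{-8\lambda}$-error degree at most $8L\lambda$. Fix a rational $\beta$ and a block $i$. For each integer $j$ with*
$$(1/2-2\gamma)\ell\le j\le(1/2-\gamma/2)\ell,\tag{2}$$
*let $\beta[j]$ be obtained from $\beta$ by multiplying $\beta_i$ by $j/((1/2+\gamma)\ell)$.*

*Given tables $G_j$ with $\Pr_{\mu_{\beta[j]}}[G_j\ne F]\le e^{-8\lambda}$, one can deterministically compute a table $G$ with $\Pr_{\mu_\beta}[G\ne F]\le e^{-2\lambda}$. The time is $2^{O(tw\log\ell+\ell)}$ times a polynomial in the bit length of $\beta$.*

*Proof.* Put
$$d=8L\lambda=\gamma\ell/2,\qquad r=(1/2-\gamma)\ell,\qquad k=r+d.$$
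These are integers, $k$ is the upper end of (2), and $\gamma^2\ell=\lambda$. Let $U$ be the slice of weight $\ell-r=(1/2+\gamma)\ell$.

Choose a random map $\pi:\{0,1\}^\ell\to Y$ as follows. The blocks other than $i$ are constants drawn from $\mu_\beta$. Each coordinate of block $i$ is chosen independently. With probability $\beta_i/(1/2+\gamma)$ it is a uniformly random one of the variables $z_1,\dots,z_\ell$, and otherwise it is the constant 0.

For fixed $z$ of weight $j$ in the range (2), the point $\pi(z)$ has distribution $\mu_{\beta[j]}$. For fixed $u\in U$, the point $\pi(u)$ has distribution $\mu_\beta$.

Define $G_\pi$ on $B_k$ by $G_\pi(z)=G_{|z|}(\pi(z))$ if $|z|$ satisfies (2), and $G_\pi(z)=0$ otherwise. Let $G'_\pi$ be the result of applying Lemma 3.2 to it.

For the analysis, draw $P\in\mathrm{Pol}_d$ from an $e^{-8\lambda}$-error probabilistic polynomial for $F\circ\pi$. If $|z|$ satisfies (2), then
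$$\Pr_{\pi,P}[G_\pi(z)\ne P(z)]\le2e^{-8\lambda}.$$
By Hoeffding's inequality, at most $2^\ell e^{-8\lambda}$ strings have smaller weight. So the expected number of disagreements on $B_k$ is at most $3\cdot2^\ell e^{-8\lambda}$. Lemma 3.2 and (1) now give, for uniform $u\in U$,
$$\Pr_{\pi,u}[G'_\pi(u)\ne F(\pi(u))]\ \le\ \frac{6\cdot2^\ell e^{-8\lambda}}{\binom\ell r}+e^{-8\lambda}\ \le\ 7(\ell+1)e^{-4\lambda}.$$

Apply Fact 2.5 with $X=\pi(u)$ and $V=G'_\pi(u)$. The resulting table has error at most $14(\ell+1)e^{-4\lambda}\le e^{-2\lambda}$ under $\mu_\beta$. We compute it by enumerating the at most $2^{tw}(\ell+1)^w$ maps $\pi$, with their exact probabilities. □

**Theorem 3.4** (Extrapolation). *Let $\lambda$ be admissible and $T\ge1$. Put*
$$I=\left[\tfrac12(1-6\gamma)^T,\ \tfrac12(1-2\gamma)^T\right],\qquad\ell^*=256L^2\,4^{tT}\lambda.$$
*Suppose that $F$ has blockwise $\eta$-error degree at most $L\ln(1/\eta)$ for every $\eta\le e^{-8\lambda}$. Suppose that we are given a table $G$ with*
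$$\Pr_{\mu_\beta}[G\ne F]\le e^{-8\cdot4^{tT}\lambda}\quad\text{for all }\beta\in I^t.$$
*Then we can compute a table that differs from $F$ on at most an $e^{-8\lambda}$ fraction of $Y$, in deterministic time $2^{O((tw+tT)\log\ell^*+\ell^*)}$.*

*Proof.* We use a recursion of depth $tT$. A call at depth $s$ receives a vector $\beta$, and must return a table with error at most $e^{-8\cdot4^s\lambda}$ under $\mu_\beta$. The root has $\beta=(1/2,\dots,1/2)$.

At depth $s<tT$, apply Lemma 3.3 to block $\lfloor s/T\rfloor+1$, with parameter $4^{s+1}\lambda$. The calls at depth $s+1$ supply its input tables, with exactly the accuracy that it needs.

Each step multiplies one coordinate of $\beta$ by a factor in
$$\left[\frac{1-4\gamma}{1+2\gamma},\ \frac{1-\gamma}{1+2\gamma}\right]\subseteq[1-6\gamma,\ 1-2\gamma].$$
Hence every call at depth $tT$ has $\beta\in I^t$, and may return $G$. Each call makes at most $\ell^*$ recursive calls, which gives the time bound. □

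## 4 Parity-controlled generators

**Definition 4.1.** A matrix $M(y)$ over $\mathbb F_3$, depending on $y\in Y$, is *parity-controlled* if each row depends on $y$ only through $t$ bits
$$\langle v_1,y^1\rangle,\ \dots,\ \langle v_t,y^t\rangle.$$
The inner products are over $\mathbb F_2$, and the vectors $v_i$ may vary from row to row.

Fix an injection $\mathbb F_3\to\mathbb F_2^2$, and let $\mathrm{enc}$ apply it to every coordinate of a vector.

**Lemma 4.2.** *If $M$ is parity-controlled and $r$ is a fixed vector, then $\mathrm{enc}(M(y)r)$ is $\mathbb F_2$-affine in each block $y^i$ when the other blocks are fixed.*

*Proof.* Each output bit is a function of the single bit $\langle v_i,y^i\rangle$, and every Boolean function of one bit is affine. □

For fixed $y$ and uniform $r$, the entropy of $M(y)r$ is $\mathrm{rank}\,M(y)\cdot\log3$. We therefore want the rank to be sensitive to the bias of $y$.

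### 4.1 Counting with two reflections

Fix an integer $g\ge1$, and put
$$m=4g^2,\qquad q=32g,\qquad N=q^m.$$
Write $\|a\|$ for the distance from the integer $a$ to the nearest multiple of $q$.

**Lemma 4.3.** *There is a parity-controlled $2N\times2N$ matrix $M_0(y)$, with a single block $y\in\{0,1\}^m$, such that $\mathrm{rank}\,M_0(y)=N\cdot R(|y|)$, where*
$$R(j)=\frac32+\frac{\|j-m/2+8g\|}{q}.$$
*It can be constructed in time $\mathrm{poly}(N)$.*

*Proof.* Define permutations $\sigma_y$ and $\sigma'_y$ of $\mathbb Z_q^m$. Both leave coordinate $i$ alone when $y_i=0$. When $y_i=1$, they act on that coordinate by
$$\sigma_y:u_i\mapsto-u_i,\qquad\sigma'_y:u_i\mapsto1-u_i.$$
Each family is an action of the group $\mathbb F_2^m$. Reading $y$ as a 0/1 vector in $\mathbb Z_q^m$, we have
$$\sigma'_y(\sigma_y(u))=u+y.\tag{3}$$

Let $\mathcal V$ be the $N$-dimensional space of functions $\mathbb Z_q^m\to\mathbb F_3$. Let $S_y$ and $S'_y$ be the corresponding permutation operators on $\mathcal V$.

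The $S_y$ are commuting involutions over a field of odd characteristic, so they are simultaneously diagonalizable. On a common eigenvector, the eigenvalue is a homomorphism $\mathbb F_2^m\to\{\pm1\}$, and thus has the form $(-1)^{\langle v,y\rangle}$. Hence there is an invertible matrix $\Phi$ such that each row of $\Phi S_y$ is a fixed vector times a sign $(-1)^{\langle v,y\rangle}$. Choose $\Phi'$ in the same way for the $S'_y$. Both matrices can be found by Gaussian elimination.

Let $J_0=\{0,\dots,q/2-1\}\subseteq\mathbb Z_q$, and put
$$A=\Big\{u:\sum_iu_i\in J_0\Big\},\qquad A'=\Big\{u:\sum_iu_i\in J_0+m/2-8g\Big\}.$$
Both sets have size $N/2$. Let $M_0(y)$ be the matrix of the linear map
$$(a,a',\rho)\ \longmapsto\ \big(\Phi(S_ya+\rho),\ \Phi'(S'_ya'+\rho)\big),$$
where $a$ is supported on $A$, the function $a'$ is supported on $A'$, and $\rho\in\mathcal V$ is arbitrary. Each row depends on one parity of $y$.

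An invertible change of output coordinates turns this map into
$$(a,a',\rho)\mapsto(S_ya+\rho,\ S'_ya'-S_ya).$$
The first component is arbitrary, because of $\rho$. Independently of it, the second ranges over all functions supported on $\sigma_y(A)\cup\sigma'_y(A')$. Applying the involution $\sigma'_y$ to this union and using (3), we get
$$\mathrm{rank}\,M_0(y)=N+|(A+y)\cup A'|.$$

Under the coordinate sum, $A+y$ and $A'$ are the preimages of two arcs of length $q/2$ in $\mathbb Z_q$. The arcs are offset by $|y|-m/2+8g$. Their union therefore has $q/2+\||y|-m/2+8g\|$ elements, each with $N/q$ preimages. □

Let $\bar R(\beta)$ be the mean of $R(j)$ for $j\sim\mathrm{Bin}(m,\beta)$. Note that $3/2\le R\le2$.

**Lemma 4.4.** *For $0\le\delta\le1/(2g)$, we have $\bar R(1/2-\delta)\le(1-g\delta/20)\,\bar R(1/2)$.*

*Proof.* Let $\beta\in[1/2-1/(2g),\,1/2]$. Differentiating the binomial mean gives
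$$\bar R'(\beta)=m\cdot\mathbf E[R(j+1)-R(j)],\qquad j\sim\mathrm{Bin}(m-1,\beta).$$
The difference $R(j+1)-R(j)$ equals $1/q$ when $m/2-8g\le j<m/2+8g$, and it is always at least $-1/q$.

The mean of $j$ lies in $[m/2-2g-1/2,\ m/2]$, and its variance is at most $g^2$. Every integer outside the range above is at distance at least $6g$ from the mean. By Chebyshev's inequality, $j$ is outside that range with probability at most $1/36$. Hence
$$\bar R'(\beta)\ge\frac mq\Big(1-\frac2{36}\Big)\ge\frac g{10}.$$
Integrate over $\beta$, and use $\bar R(1/2)\le2$. □

### 4.2 Amplifying the gap

Tensor products enlarge the gap in rank, and direct sums make the rank concentrated. For an integer $K\ge1$, let $w=Km$, and cut each block $y^i$ into $K$ pieces $y^{i,1},\dots,y^{i,K}$ of length $m$. Define
$$M(y)=\bigoplus_{j=1}^K\ \bigotimes_{i=1}^tM_0(y^{i,j}).\tag{4}$$
This is a $D\times D$ matrix, where $D=K(2N)^t$. Put $H=KN^t\bar R(1/2)^t$, so that $K\le H\le D$.

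**Theorem 4.5.** *The matrix $M(y)$ is parity-controlled. Let $0<\delta\le1/(2g)$, $\theta=g\delta/20$ and $\xi>0$. Each of the following events has probability at most $e^{-2\xi^2K/4^t}$:*

1. *$\mathrm{rank}\,M(y)<(1-\xi)H$, for uniform $y$;*
2. *$\mathrm{rank}\,M(y)>(1+\xi)(1-\theta)^tH$, for $y\sim\mu_\beta$ with every $\beta_i\in[1/2-1/(2g),\,1/2-\delta]$.*

*Proof.* A row of $M(y)$ is a tensor product of one row from each of $M_0(y^{1,j}),\dots,M_0(y^{t,j})$, padded with zeros. It therefore depends on one parity of each block. Also,
$$\frac{\mathrm{rank}\,M(y)}{N^t}=\sum_{j=1}^K\prod_{i=1}^tR(|y^{i,j}|).$$

Under $\mu_\beta$, the $K$ summands are independent and lie in $[1,2^t]$. Each has mean $\prod_i\bar R(\beta_i)$. For uniform $y$, the sum has mean $H/N^t$. In the second case its mean is at most $(1-\theta)^tH/N^t$, by Lemma 4.4.

The mean is always at least $K$, so either event requires a deviation of at least $\xi K$. Hoeffding's inequality finishes the proof. □

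## 5 Low probabilistic degree implies deterministic learning

### 5.1 The learning algorithm

**Theorem 5.1.** *Let $\alpha=1/100$, and let $n$ be larger than an absolute constant. Let $L,g,t,T$ be positive integers such that, with $N=(32g)^{4g^2}$,*
$$gT\le L\le n^\alpha,\qquad4^{tT}\le n^\alpha,\qquad(2N)^t\le n^\alpha.\tag{5}$$
*Given these parameters, a deterministic non-adaptive learner learns $\mathsf{PD}_n[L]$ with error $2^{-n^\alpha}$, in time*
$$2^{\,n\left(1-\frac{gT}{1280L}\right)^t+\,n^{1-\alpha}}.$$

*Proof.* **Parameters.** Put
$$\gamma=\frac1{16L},\qquad\delta=\frac{\gamma T}2,\qquad\theta=\frac{g\delta}{20}=\frac{gT}{640L},\qquad\xi=\frac\theta{10},$$
$$\lambda=\lceil n^\alpha\rceil,\qquad\nu=\lceil n^{2\alpha}\rceil,\qquad K=\lceil n^{6\alpha}\rceil.$$
Then $\lambda$ is admissible and $e^{-8\lambda}\le1/n$. Take $M(y)$, $D$ and $H$ from (4). By (5), we have $D\le2n^{7\alpha}$ and $tw=O(n^{6\alpha}\log n)$.

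Since $gT\le L$, we have $3\gamma T\le1/(2g)$ and $(1-2\gamma)^T\le1-\gamma T$. The interval of Theorem 3.4 therefore satisfies
$$I\subseteq[1/2-1/(2g),\ 1/2-\delta].\tag{6}$$
Moreover, $\xi\ge n^{-\alpha}/6400$ and $4^t\le n^\alpha$, while $4^{tT}\lambda\le2n^{2\alpha}$. So the probability bound of Theorem 4.5 satisfies
$$e^{-2\xi^2K/4^t}\le e^{-\Omega(n^{3\alpha})}\le e^{-8\cdot4^{tT}\lambda}.\tag{7}$$

Finally, put
$$a=\lfloor(1-\xi)H\rfloor,\qquad b=\lfloor a\log3\rfloor-\nu,\qquad J=\lceil n/b\rceil.$$
Since $\xi H=\Omega(n^{5\alpha})$, we have $b\ge(1-2\xi)H\log3$. In particular, $J=O(n^{1-6\alpha})$.

Call $y$ *heavy* if $\mathrm{rank}\,M(y)\ge a$. Call it *light* if $\mathrm{rank}\,M(y)\le H_0$, where $H_0=(1+\xi)(1-\theta)^tH$.

**The generator.** A seed is a tuple $\omega=(E,h,s_1,\dots,s_J)$ with
$$E\in\mathbb F_3^{D\times a},\qquad h\in\mathbb F_2^{b\times2D},\qquad s_1,\dots,s_J\in\mathbb F_3^a.$$
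Define $\psi_y:\mathbb F_3^a\to\{0,1\}^b$ by
$$\psi_y(s)=h\cdot\mathrm{enc}(M(y)Es).$$
Let $X_\omega(y)$ consist of the first $n$ bits of $\psi_y(s_1)\cdots\psi_y(s_J)$. By Lemma 4.2, $X_\omega$ is affine in each block of $y$.

**The queries.** The learner queries the set $W$ of all $n$-bit prefixes of strings
$$\big(h\cdot\mathrm{enc}(v_1),\ \dots,\ h\cdot\mathrm{enc}(v_J)\big),$$
where $h$ is arbitrary and $v_1,\dots,v_J$ lie in the image of $M(y)$ for one light $y$. Thus $X_\omega(y)\in W$ for every seed $\omega$ and every light $y$.

The logarithm of the number of choices is at most
$$2bD+tw+JH_0\log3\ \le\ n(1-\theta)^t\,\frac{1+\xi}{1-2\xi}+O(n^{14\alpha}).$$
We have $(1+\xi)/(1-2\xi)\le1+4\xi$ and $(1-\theta)(1+4\xi)\le1-\theta/2$. So this logarithm, and with it $\log|W|$, is at most
$$n(1-\theta/2)^t+O(n^{14\alpha}).\tag{8}$$

**Claim 5.2.** *From $\omega$ and the values of $f$ on $W$, one can compute a table $G_\omega$ such that, for uniform $y$,*
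$$\Pr_y[G_\omega(y)\ne f(X_\omega(y))]\le e^{-8\lambda}.$$
*This takes $2^{O(n^{7\alpha})}$ steps and lookups.*

*Proof.* Let $F=f\circ X_\omega$. Since $X_\omega$ is affine in each block, $F$ has blockwise $\eta$-error degree at most $L\ln(1/\eta)$ for all $\eta\le1/n$.

The answers to the queries determine the table that equals $F$ on light strings and 0 elsewhere. By Theorem 4.5, (6) and (7), this table has error at most $e^{-8\cdot4^{tT}\lambda}$ under every $\mu_\beta$ with $\beta\in I^t$. Apply Theorem 3.4, noting that $\ell^*=O(n^{4\alpha})$. □

We next show that the generator's output is nearly uniform and usually has few preimages. The calculation is that of the leftover hash lemma [ILL89].

Call a pair $(\omega,y)$ *tame* if each of the $J$ fibers $\psi_y^{-1}(\psi_y(s_j))$ has at most $2^{2\nu}$ elements.

**Claim 5.3.** *Fix a heavy $y$, and let $\omega$ be uniform. Then $X_\omega(y)$ is within statistical distance $J2^{-\nu/2}$ of uniform. The pair $(\omega,y)$ is tame except with probability $J2^{2-\nu}$.*

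*Proof.* For $s\ne s'$, the vector $M(y)E(s-s')$ is uniform on the image of $M(y)$. It is zero with probability at most $3^{-a}$. When it is nonzero, the two encodings differ, and $h$ maps them to the same string with probability $2^{-b}$.

Let $\mathrm{cp}(E,h)$ be the collision probability of $\psi_y(s)$ for uniform $s$. Including the case $s=s'$, we obtain
$$\mathbf E[\mathrm{cp}(E,h)]\le2\cdot3^{-a}+2^{-b}\le(1+2^{1-\nu})2^{-b}.$$
By concavity of the square root, the expected distance of $\psi_y(s)$ from uniform is at most $2^{-\nu/2}$. Given $E$ and $h$, the $J$ output blocks are independent. This proves the first assertion.

The expected size of the fiber containing $s_j$ is
$$3^a\,\mathbf E[\mathrm{cp}(E,h)]\le2+3^a2^{-b}\le2^{\nu+2}.$$
Markov's inequality and a union bound prove the second assertion. □

**The hypothesis.** On input $x$, each tame pair $(\omega,y)$ with $X_\omega(y)=x$ casts the vote $G_\omega(y)$. The hypothesis $C(x)$ is the majority vote, with ties resolved as 0.

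To bound its error, choose $\omega$ and $y$ uniformly and put $X=X_\omega(y)$. Let $V=G_\omega(y)$ if the pair is tame, and $V=\bot$ otherwise. By Theorem 4.5 and (7), $y$ is heavy except with probability $e^{-8\lambda}$. The two claims give
$$\Pr[V\ne f(X)]\le2e^{-8\lambda}+J2^{2-\nu}.$$
They also show that $X$ is within distance $e^{-8\lambda}+J2^{-\nu/2}$ of uniform. By Fact 2.5, the error of $C$ under the uniform distribution is at most
$$5e^{-8\lambda}+9J2^{-\nu/2}\le2^{-n^\alpha}.$$

**Running time.** To evaluate $C(x)$, enumerate $E$, $h$, $y$ and the at most $2^b$ completions of $x$ to $Jb$ bits. There are $2^{O(n^{14\alpha})}$ choices.

For each choice, find the preimages under $\psi_y$ of the $J$ blocks by exhaustive search. If every block has at most $2^{2\nu}$ preimages, list the at most $2^{2\nu J}=2^{O(n^{1-4\alpha})}$ resulting seeds. Compute their votes by Claim 5.2.

This computation takes $2^{O(n^{1-4\alpha})}$ steps, including lookups of $f$ on $W$. Convert it to a circuit with lookup gates, and replace each such gate by a DNF of size $O(n|W|)$. By (8), listing $W$ and printing this circuit take time
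$$2^{\,n(1-\theta/2)^t+O(n^{1-4\alpha})}.$$
Since $\theta/2=gT/(1280L)$, the theorem follows. □

### 5.2 Application: deterministic learning for $\mathsf{AC}^0[2]$

For bounded $n$ the learner reads the whole truth table, so we assume that $n$ is large.

*Proof of Theorem 1.2.* By Lemma 2.3, we may take $L=\lceil C_0\log^{\Delta-1}n\rceil$ for a constant $C_0\ge1$. Note that $\log(2N)=O(g^2\log(2g))$. Let $c_1>0$ be a sufficiently small absolute constant. Each of the following choices satisfies (5).

- **$\Delta=1$.** Take $g=T=1$, so that $2N=2^{21}$, and take $t=\lfloor\alpha\log n/21\rfloor$. Here $L$ is constant, so the exponent in Theorem 5.1 is $n^{1-\Omega(1)}$.

- **$\Delta=2$.** Take $g=t=\lfloor c_1(\log n/\log\log n)^{1/3}\rfloor$ and $T=\lfloor\alpha\log n/(2t)\rfloor$. Then $gT/L=\Omega(1)$, so the exponent is $n\,2^{-\Omega(t)}$.

- **$\Delta\ge3$.** Take $t=1$, $g=\lfloor c_1\sqrt{\log n/\log\log n}\rfloor$ and $T=\lfloor\alpha\log n/2\rfloor$. The exponent is $n-\Omega(ngT/L)$, which is the stated bound. □

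*Proof of Theorem 1.1.* We may assume that $\epsilon\le1/2$. Take
$$L=\lceil(\log n)^{3/2-\epsilon}\rceil,\qquad t=\lfloor(\log n)^\epsilon\rfloor,$$
$$g=\left\lfloor\frac{(\log n)^{(1-\epsilon)/2}}{\log\log n}\right\rfloor,\qquad T=\left\lfloor\frac{\alpha\log n}{2t}\right\rfloor.$$
These satisfy (5). The quantity $tgT/L=\Omega((\log n)^{\epsilon/2}/\log\log n)$ tends to infinity, so the exponent in Theorem 5.1 is $o(n)$. □

## 6 Linear generators cannot lose entropy quickly

The seed of our generator lives over $\mathbb F_3$, although everything else is over $\mathbb F_2$. We now show that Lemma 4.4 has no analogue, for large $g$, among generators that are $\mathbb F_2$-linear in the seed.

**Theorem 6.1.** *Let $M(y)$ be a matrix over $\mathbb F_2$, of any size, whose entries are affine functions of $y\in\{0,1\}^w$. Let $\rho(\beta)$ be its expected rank when the bits of $y$ are independently 1 with probability $\beta$. Then*
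$$\rho(1/2-\delta)\ge(1-2\delta)\,\rho(1/2)\qquad\text{for all }0<\delta<1/2.$$

The diagonal matrix with entries $y_1,\dots,y_w$ attains equality.

*Proof.* Put $\beta=1/2-\delta$, $\kappa=\beta+1/2$ and $a=\beta/\kappa<1/2$. For large $\ell$, let $r=\lfloor a\ell\rfloor$.

Choose $\pi:\{0,1\}^\ell\to\{0,1\}^w$ by treating each coordinate independently. With probability $\kappa$ it is a uniformly random variable $z_i$, and otherwise it is 0.

Consider the linear map $v(z)\mapsto M(\pi(z))\,v(z)$ on vectors with entries in $\mathrm{Pol}_r$. Its outputs have entries in $\mathrm{Pol}_{r+1}$, so they are determined by their values on $B_{r+1}$. Its rank is therefore at most $\sum_{|z|\le r+1}\mathrm{rank}\,M(\pi(z))$.

On the other hand, apply Fact 2.1 to the complemented variables. It shows that the values of $v$ on $\{z:|z|\ge\ell-r\}$ can be prescribed freely. So the rank of the map is at least $\sum_{|z|\ge\ell-r}\mathrm{rank}\,M(\pi(z))$.

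Taking expectations over $\pi$ gives
$$\sum_{j\le r}\binom\ell j\,\rho\big(\kappa(1-j/\ell)\big)\ \le\ \sum_{j\le r+1}\binom\ell j\,\rho(\kappa j/\ell).$$

Let $\ell\to\infty$. Going down from $j=r$, the binomial coefficients decay geometrically, with limiting ratio $a/(1-a)<1$. Hence both sums concentrate on $j/\ell=a+o(1)$, and the ratio of the total weight on the right to that on the left tends to $(1-a)/a$. Since $\rho$ is continuous,
$$\rho(\kappa(1-a))\le\frac{1-a}a\,\rho(\kappa a).$$
This says that $\rho(1/2)\le\rho(\beta)/(2\beta)$. □

## 7 Conclusions

We have removed the randomness from learning $\mathsf{AC}^0[2]$ at a large cost in time. The time stays at $2^{o(n)}$ through two AND/OR layers. A deterministic quasipolynomial-time learner remains open.

One limit of our method is the size of the matrix in Lemma 4.3, which is $2^{O(g^2\log g)}$ for a gain of $g$. Is there a parity-controlled matrix with the same gain and size $2^{g^{o(1)}}$? That would be a route to time $2^{o(n)}$ at every constant depth. By Theorem 6.1, its role cannot be played by a generator that is linear over $\mathbb F_2$.

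The other limit is the loss from $\eta$ to $\eta^{1/4}$ in each extrapolation step. Can the correlation bounds of [CHH+26] be made algorithmic, so that errors do not grow? Finally, do the bounds of Theorem 1.2 hold for $\mathsf{AC}^0[p]$ with $p$ odd?

## A Probabilistic polynomials for bounded AND/OR-depth

We recall the argument of [Raz87, KS18], because Lemma 2.3 does not count parity gates toward the depth.

*Proof of Lemma 2.3.* Let $s\le n^c$ be the number of gates. An OR of bits $Q_1,Q_2,\dots$ equals
$$1+\prod_{i=1}^h\Big(1+\sum_jc_{ij}Q_j\Big)$$
except with probability $2^{-h}$ over uniform $c_{ij}\in\mathbb F_2$. An AND is handled by De Morgan's law. This replacement multiplies the degree by at most $h$, while parity and NOT gates do not increase it.

Fix an AND or OR gate. Replace it using $h=3$, and replace every AND or OR gate below it using $h=\lceil\log(8s)\rceil$. This gives a probabilistic polynomial for the gate, with error at most $1/4$ and degree at most $3\lceil\log(8s)\rceil^{\Delta-1}$.

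Now take the majority of $O(\ln(s/\eta))$ independent copies. This reduces the error to $\eta/s$, and multiplies the degree by at most the number of copies.

The output of the circuit is an affine function of the inputs and of the values of its AND and OR gates. Substituting these polynomials therefore gives error at most $\eta$ and degree
$$O\big(\lceil\log(8s)\rceil^{\Delta-1}\ln(s/\eta)\big).$$
For $\eta\le1/n$ we have $\ln(s/\eta)\le(c+1)\ln(1/\eta)$, which proves the lemma. □
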